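\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\bX}{\bar X}
\newcommand{\bY}{\bar Y}
\newcommand{\Ec}{\mathcal{E}}

\begin{document}

\title{\bf \LARGE Rounds of Conferencing in Generic Gaussian Interference Channels:\\ The Exact Degrees-of-Freedom Tradeoff for Three Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study real single-antenna Gaussian interference channels with constant, known gains, whose transmitters confer for $r$ rounds over noiseless pairwise links. The conference may use $\alpha\cdot\frac12\log P$ bits per user and channel use. For three users and almost all gains, we prove that the optimal number of degrees of freedom per user is
\[
\min\Big\{\frac{1+\alpha}{2},\ \frac23+\frac{2r-1}{6r}\,\alpha,\ 1\Big\}.
\]
Thus every additional round improves the tradeoff, and at $\alpha=1$ no finite number of rounds is optimal. For any odd number $K$ of users, almost all gains and $r\ge2$, we determine the tradeoff to within $3/(2K^2)$, where the previous gap was of order $1/K$. For every $K$ and almost all gains, we also find the least load at which one round, or two rounds, give the degrees of freedom of the vector broadcast channel.
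\end{abstract}

\noindent{\em Index terms} --- interference channels, conferencing, interactive communication, interference alignment, degrees of freedom.

\section{Introduction}
Conferencing between the transmitters of an interference channel (IC) moves it toward a vector broadcast channel. Cao and Chen \cite{CC} gave a two-user achievable region that connects the two extremes. In their scheme, each transmitter learns a part of the other's message and then precodes. For the multiple access channel with noiseless conferencing links, Willems \cite{Wil} showed that a single exchange of this kind is optimal, so that further rounds are useless. For the two-user Gaussian IC, constant-gap results were later found for the sum capacity with reciprocal in-band links \cite{PV} and for the capacity region with noiseless links \cite{WT}.

With more users, the problem has been studied through degrees of freedom (DoF). Each user gets $1/2$ DoF without conferencing \cite{CJ,Mot} and one DoF in the broadcast channel. Ntranos, Maddah-Ali and Caire \cite{NMC} found the tradeoff between DoF and conferencing load for three users. Their scheme, called cooperation alignment, uses a number of rounds that grows without bound. Kananian, Maddah-Ali and Khalaj \cite{KMK} showed that centralized processing, which takes two rounds, yields the optimal tradeoff for even $K$. They left a gap for odd $K$. The converses in both papers are insensitive to the number of rounds, and so do not tell whether a long conference is ever needed.

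The effect of rounds has been studied in Wyner's sparse network \cite{WTS}, where they limit how far information travels, and in function computation \cite{MI}. In a fully connected network, by contrast, every transmitter can reach every other in one round.

In this work we determine what each round is worth in the three-user Gaussian IC, at the level of DoF and for almost all gains. We use noiseless links, as in \cite{Wil,WT,NMC,KMK}, rather than the overheard signals of \cite{CC}. The main achievable scheme lets six short conferencing chains end in one aligned interference dimension. The converse holds for arbitrary codes. It shows that the progress made in a round is limited by the conferencing bits that have been wasted up to that round. The same tools reduce the gap of \cite{KMK} from order $1/K$ to order $1/K^2$.

Section II gives the model and the known results. Section III states and proves the theorems. Section IV compares the bounds numerically.

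\section{Preliminaries and Existing Results}
\subsection{Definitions}
The $K$-user real Gaussian IC is
\[
Y_i=\sum_{j=1}^K h_{ij}X_j+Z_i,\qquad i=1,\dots,K,
\]
where each $Z_i$ is white Gaussian noise of unit variance. The matrix $\Hb=(h_{ij})$ is constant and known to all terminals. ``Almost all'' refers to Lebesgue measure, and logarithms are binary. The messages $W=(W_1,\dots,W_K)$ are independent and uniform, with possibly different rates. Transmitter $i$ holds $W_i$, and receiver $i$ must decode it from $n$ channel outputs.

Before using the channel, the transmitters confer for $r$ rounds. Let $A_i^t$ consist of $W_i$ and all symbols received by transmitter $i$ in rounds $1,\dots,t$. In round $t$, each transmitter $j$ sends to each $i\ne j$ a symbol $M_{ji}^t$, which is a function of $A_j^{t-1}$. It takes values in a fixed finite set $\mathcal M_{ji}^t$, possibly a singleton, and only transmitter $i$ receives it. The codeword $X_i^n$ is a function of $A_i^r$ and has power at most $P$. Randomized encoders do no better, since their randomness can be fixed. The code has \emph{load} at most $\alpha$ if
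\begin{equation}\label{eq:load}
\sum_{t}\sum_{j\ne i}\log|\mathcal M_{ji}^t|\le K\alpha\Lambda,\qquad \Lambda=\frac n2\log P .
\end{equation}
The division of this total among links and rounds is free.

Let $C(P,\alpha,r)$ be the supremum of the sum rates achievable with vanishing average error probability. Define
\begin{align*}
d_K(\alpha,r)&=\limsup_{P\to\infty}\frac{C(P,\alpha,r)}{\frac K2\log P},\\
\alpha_K(r)&=\inf\{\alpha: d_K(\alpha,r)=1\}.
\end{align*}
Thus $\alpha_K(r)$ is the load needed to attain the DoF of the broadcast channel. We write $r=\infty$ when the number of rounds is unrestricted and may depend on $n$ and $P$. For a set $S$ of users, $W_S=(W_i)_{i\in S}$, and similarly for other variables.

\subsection{Existing Results}
\emph{1)} The following bounds were obtained for the corresponding model with generic complex gains. We quote them only for comparison.

\emph{Proposition 1 \cite{NMC}}: $d_3(\alpha,\infty)=\min\{1,(1+\alpha)/2\}$.

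\emph{Proposition 2 \cite{KMK}}: For every $K$,
\[
d_K(\alpha,\infty)\ge\min\Big\{1,\ \frac12+\frac{K\alpha}{4(K-1)}\Big\},
\]
with equality for even $K$. For odd $K$, $d_K(\alpha,\infty)\le\frac{K+1}{2K}(1+\frac\alpha2)$.

\emph{2)} Our achievability proofs use two known results.

\emph{Proposition 3 \cite{Mot}}: For almost all real $\Hb$, a total of $K/2$ DoF is achievable without conferencing.

\emph{Proposition 4 \cite{KM}}: Let $f_1,\dots,f_q$ be distinct monomials in $z\in\mathbb R^k$, with negative exponents allowed. For almost all $z$ there is $\kappa>0$ such that
\[
\Big|\sum_l a_lf_l(z)\Big|\ge\kappa\,\big(\max_l|a_l|\big)^{-q}
\]
for all nonzero $a\in\mathbb Z^q$.

This is a weak form of the extremality of the nondegenerate map $(f_2/f_1,\dots,f_q/f_1)$.

\emph{3)} Our converses use Han's inequality, also in its conditional form.

\emph{Proposition 5 \cite{Han}}: For discrete $V_1,\dots,V_q$, the average of $H(V_S)$ over all sets $S$ of size $s$ is at least $\frac sqH(V_1,\dots,V_q)$.

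\section{Main Results}
We begin with an outline of the coding strategy for three users. After rescaling, the channel can be described by three signals $c_1,c_2,c_3$ arranged on a ring. The input of transmitter $i$ and the output of receiver $i$ are two different combinations of $c_i$ and $c_{i-1}$. We expand these signals into levels. A transmitter that knows one level of one signal can use its own message to compute the adjacent level of the other. Knowledge therefore advances by one level per round, at the cost of one symbol.

With $r$ rounds, such chains must be short, and we use two ways of making them so. In Scheme A, the chains start from empty levels and run inward. They meet at a central level that no transmitter needs to compute, and each receiver gives up one dimension to aligned interference. In Scheme B, the chains start from levels bought at twice the usual price and run outward. Scheme A pays for the round limit in DoF, and Scheme B pays for it in load. Time sharing among these schemes and non-cooperative transmission is optimal.

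\emph{Theorem 1}: For almost all $\Hb\in\mathbb R^{3\times3}$, every integer $r\ge1$ and every $\alpha\ge0$,
\begin{equation}\label{eq:main}
d_3(\alpha,r)=\min\Big\{\frac{1+\alpha}{2},\ \frac23+\frac{2r-1}{6r}\,\alpha,\ 1\Big\}.
\end{equation}

\emph{Proof of achievability}: The corner points $(\alpha,d)$ of (\ref{eq:main}) are
\begin{equation}\label{eq:corners}
\Big(0,\frac12\Big),\quad\Big(\frac r{r+1},\frac{2r+1}{2r+2}\Big),\quad\Big(\frac{2r}{2r-1},1\Big).
\end{equation}
Under time sharing, the conferences run in parallel and the number of rounds does not increase. It is therefore enough to approach these points. A small excess over a positive load can be removed by idling for a small fraction of the time. The first point is the second with $r=0$, and Scheme A will cover that case with no conference at all. User indices are taken modulo 3.

\emph{Normal Form}: Let $v$ be the real cube root of $h_{12}h_{23}h_{31}/(h_{13}h_{21}h_{32})$. The equations
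\[
\sigma_1=1,\qquad \frac{\sigma_{i+1}}{\sigma_{i-1}}=\frac{h_{i,i+1}}{v\,h_{i,i-1}}\quad(i=1,2,3)
\]
are consistent, because the three right-hand ratios have product one. With $x_i=\sigma_iX_i$, the noiseless output at receiver $i$ is a nonzero multiple of $g_ix_i+x_{i-1}+vx_{i+1}$, where $g_i=h_{ii}\sigma_{i-1}/(h_{i,i-1}\sigma_i)$. Put
\[
u_i=v-\frac{1-v^3}{g_i-v^2},\qquad c_i=\frac{x_i+vx_{i-1}+v^2x_{i-2}}{1-v^3},
\]
and $y_i=(g_ix_i+x_{i-1}+vx_{i+1})/(g_i-v^2)$. Substitution gives
\begin{equation}\label{eq:ring}
x_i=c_i-vc_{i-1},\qquad y_i=c_i-u_ic_{i-1}.
\end{equation}

All of this is defined on the open set of full measure where the cross gains are nonzero, $v\ne1$ and $g_i\ne v^2$. There, $v$ depends only on the cross gains and has nonzero gradient. Each $u_i$ depends only on the cross gains and $h_{ii}$, and $\partial u_i/\partial h_{ii}\ne0$. Hence $\Hb\mapsto z=(u_1,u_2,u_3,v)$ is a submersion, and preimages of null sets are null. We may thus assume that Proposition 4 holds at $z$ for every finite set of monomials.

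\emph{Codebook Generation}: Define monomials $\mu_{i,k}$, for all $k\in\mathbb Z$, by
\[
\mu_{i,0}=1,\qquad \mu_{i,k}=u_i\,\mu_{i-1,k-1}.
\]
The total degree of $\mu_{i,k}$ in $(u_1,u_2,u_3)$ is $k$. Both schemes take $c_i=\sum_k\mu_{i,k}c_{i,k}$, and we call $k$ the level. By (\ref{eq:ring}),
\begin{equation}\label{eq:levels}
y_i=\sum_k\mu_{i,k}\,y_{i,k},\qquad y_{i,k}=c_{i,k}-c_{i-1,k-1}.
\end{equation}
Fix positive integers $N$ and $Q$. We describe one channel use.

In Scheme A, user $i$ has $2r+1$ data polynomials $w_{i,k}$, indexed by $-r\le k\le r+1$, $k\ne1$. Each is a polynomial in $v$ with $N$ coefficients, of degrees $0,\dots,N-1$, chosen from $\{1,\dots,Q\}$. The terminals compute with these as formal polynomials, and substitute the value of $v$ when transmitting. We set $c_{i,k}=0$ for $|k|>r$.

In Scheme B, we take $N+3=(2r-1)B$ with $B$ an integer. User $i$ has data $s_{i,1},\dots,s_{i,N}\in\{1,\dots,Q\}$, and $s_{i,k}=0$ for other $k$. We set
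\begin{equation}\label{eq:cB}
c_{i,k}=s_{i,k}+s_{i-1,k-1}+s_{i-2,k-2}.
\end{equation}

\emph{Encoding for Scheme A}: In round $t=1,\dots,r$, transmitter $i$ computes
\begin{align}
c_{i,\,t-r-1}&=c_{i-1,\,t-r-2}+w_{i,\,t-r-1},\label{eq:fw}\\
c_{i-1,\,r+1-t}&=c_{i,\,r+2-t}-w_{i,\,r+2-t}.\label{eq:bw}
\end{align}
It sends the first polynomial to transmitter $i+1$ and the second to transmitter $i-1$. The $c$-terms on the right are zero when $t=1$. Otherwise they were received in round $t-1$. The conference carries $J=6rN$ integers in total.

Transmitter $i$ now knows $c_{i,k}$ and $c_{i-1,k}$ for all $k\ne0$. It forms
\[
\xi_i=w_{i,0}+c_{i-1,-1}-v\,c_{i,1}
\]
and sends
\[
x_i=\xi_i+\sum_{k\ne0}\big(\mu_{i,k}c_{i,k}-v\,\mu_{i-1,k}c_{i-1,k}\big).
\]
This agrees with (\ref{eq:ring}) if the central level is defined by
\[
c_{i,0}=\frac{\xi_i+v\xi_{i-1}+v^2\xi_{i-2}}{1-v^3},
\]
since then $c_{i,0}-vc_{i-1,0}=\xi_i$. No transmitter has to know $c_{i,0}$.

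\emph{Encoding for Scheme B}: By (\ref{eq:levels}) and (\ref{eq:cB}), $y_{i,k}=s_{i,k}-s_{i,k-3}$. Transmitter $i$ knows this number, so it can find either of $c_{i,k}$ and $c_{i-1,k-1}$ from the other. Call level $k$ \emph{resolved} when every transmitter $i$ knows both. Each of the following steps takes one round.
\begin{itemize}
\item Any level $k$ can be resolved with six integers: each transmitter $i$ is sent $s_{i-1,k-1}$ and $s_{i-2,k-2}$.
\item If level $k$ is resolved, three integers resolve level $k+1$: each $i$ sends $c_{i,k}$ to $i+1$.
\item If level $k$ is resolved, three integers resolve level $k-1$: each $i$ sends $c_{i-1,k-1}$ to $i-1$.
\end{itemize}
Only levels $1,\dots,N+3$ involve nonzero terms. Divide them into $B$ blocks of $2r-1$ consecutive levels. Resolve the middle level of each block in round 1, and move outward in both directions in the other $r-1$ rounds. This takes $J=6rB$ integers. Transmitter $i$ then knows $c_i$ and $c_{i-1}$, and sends $x_i=c_i-vc_{i-1}$.

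\emph{Decoding}: In Scheme A, each $(1-v^3)y_{i,k}$, for $-r\le k\le r+1$, is an integer polynomial in $v$ of degree at most $N+2$. Thus $(1-v^3)y_i$ is an integer combination of the $q=(2r+2)(N+3)$ distinct monomials $v^l\mu_{i,k}$. Its coefficients determine the data of user $i$. Indeed, (\ref{eq:fw}) and (\ref{eq:bw}) give $y_{i,k}=w_{i,k}$ for $k\notin\{0,1\}$, while
\[
y_{i,0}+v\,y_{i,1}=\xi_i-c_{i-1,-1}+v\,c_{i,1}=w_{i,0}.
\]
In Scheme B, $y_i$ is an integer combination of $q=N+3$ distinct monomials. Its coefficients $s_{i,k}-s_{i,k-3}$ determine the data recursively. In both schemes, the receiver finds the coefficients by minimum distance decoding.

\emph{Analysis of error probability}: All exchanged integers, all received coefficients and all $x_i$ are $O(Q)$, with constants depending only on $\Hb$, $N$ and $r$. Take $Q=\lfloor P^{1/(2q+4)}\rfloor$, and multiply all inputs by a common factor of order $\sqrt P/Q$ that meets the power constraint. By Proposition 4, the minimum distance at each receiver is at least a constant times
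\[
\sqrt P\,Q^{-1}Q^{-q}\ge Q.
\]
The symbol error probability therefore tends to zero as $P\to\infty$.

Now give the users independent random outer codes with uniform i.i.d.\ symbols, and hold the $n$ conferences in parallel. Each user achieves the mutual information between its data in one channel use and the estimate of that data. If the data consist of $N'$ integers, Fano's inequality shows that this is $(1-o(1))N'\log Q$. As $P\to\infty$ we obtain
\[
(\alpha,d)=\Big(\frac{J}{3(q+2)},\ \frac{N'}{q+2}\Big).
\]
Here $N'=(2r+1)N$ in Scheme A and $N'=N$ in Scheme B. Letting $N\to\infty$ gives (\ref{eq:corners}).\hfill{Q.E.D.}

\medskip
The converses use two lemmas, which hold for any $K$. Fix $P\ge2$ and a sequence of codes with vanishing error probability. Write $a\lesssim b$ if $a\le b+cn$ for all large $n$, where $c$ does not depend on $P$ or on the codes. Such terms do not affect the DoF. The constant $c$ will depend on $r$ only in the converse of Theorem 1. Put
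\[
D=H(W),\qquad \epsilon_i=\Lambda-H(W_i).
\]
For a linear form $f$ on $\mathbb R^K$, let $\bar f$ be the length-$n$ sequence of integer parts of $f(X_1,\dots,X_K)$. This is the usual passage to a deterministic model, as in \cite{BT}. From now on, $x_i$ denotes the $i$th coordinate form and $y_i=\sum_jh_{ij}x_j$. We write $\bX_i$ and $\bY_i$ for the corresponding sequences. All these sequences are functions of $W$.

We assume that every square submatrix of $\Hb$ is nonsingular. Then the forms $(x_S,y_T)$ are a basis whenever $|S|+|T|=K$.

\emph{Lemma 1}: For fixed forms $f,f_1,\dots,f_q$:

(a) $H(\bar f)\lesssim\Lambda$.

(b) $H(W_i|\bY_i)\lesssim0$ and $H(\bY_i|W_i)\lesssim\epsilon_i$.

(c) If $f$ is in the span of $f_1,\dots,f_q$, then $H(\bar f|\bar f_1,\dots,\bar f_q)\lesssim0$. If $f_1,\dots,f_q$ span all forms, then $H(W|\bar f_1,\dots,\bar f_q)\lesssim0$.

\emph{Proof}: Part (a) holds because $\bar f$ is an integer sequence of power $O(P)$. For (b), the entries of $Y_i^n-\bY_i$ have variance at most 2, so
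\[
I(W;Y_i^n|\bY_i)\le h(Y_i^n-\bY_i)-h(Z_i^n)\le n/2 .
\]
Fano's inequality now gives $H(W_i|\bY_i)\le H(W_i|Y_i^n)+n/2\lesssim0$. The second claim follows from (a) and the chain rule. For (c), each entry of $\bar f$ has a bounded number of possible values given $\bar f_1,\dots,\bar f_q$. Applying this to $y_1,\dots,y_K$ and using (b) proves the last claim.\hfill{Q.E.D.}

\medskip
The second lemma says that the information flowing into a group, per incoming link, cannot increase on average as the group grows. It is in the spirit of dependence balance \cite{HW}.

\emph{Lemma 2}: Stop a conference satisfying (\ref{eq:load}) after any round, and let $A_i$ be what transmitter $i$ then holds. For $1\le s<K$, let $\gamma_s$ be the average of $H(A_S|W_S)/(s(K-s))$ over all sets $S$ of size $s$. Then
\[
\frac{\alpha\Lambda}{K-1}\ge\gamma_1\ge\gamma_2\ge\dots\ge\gamma_{K-1}.
\]

\emph{Proof}: List the conference symbols round by round, in any fixed order within a round. For a symbol $M$, let $A_S^{<M}$ consist of $W_S$ and all earlier symbols addressed to members of $S$. By the chain rule, $H(A_S|W_S)$ is the sum of $H(M|A_S^{<M})$ over the symbols addressed to members of $S$. A term vanishes if its sender is also in $S$.

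Let $M$ go from $j$ to $i$. A uniformly random set of size $s$ contains $i$ but not $j$ with probability $s(K-s)/(K(K-1))$. Hence
\[
\gamma_s=\frac1{K(K-1)}\sum_M\eta_s(M),
\]
where $\eta_s(M)$ is the average of $H(M|A_S^{<M})$ over those sets. Adding a uniformly random new element other than $j$ gives a uniform set of the same kind and of size $s+1$. It also increases the conditioning. So $\eta_s(M)$ is nonincreasing in $s$. Finally, $\eta_1(M)\le H(M)$, and (\ref{eq:load}) gives the first inequality.\hfill{Q.E.D.}

\medskip
\emph{Proof of the converse of Theorem 1}: Lemma 1(a),(b) gives $d_3\le1$. The bound $(1+\alpha)/2$ is the case $K=3$ of Theorem 2 below, whose proof does not use Theorem 1. We prove the remaining bound.

Let $\ell_i^t$ be the total of $\log|\mathcal M|$ over the symbols received by transmitter $i$ in rounds $1,\dots,t$. Define $G=D-2\Lambda$ and
\[
\phi_i^t=H(\bX_i|A_i^t,\bY_i),\qquad \omega_i^t=\ell_i^t+\phi_i^t-G .
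\]
Here $\phi_i^t$ measures what transmitter $i$ has yet to learn. The \emph{waste} $\omega_i^t$ is the amount by which the bits already received and the bits still needed exceed $G$. Let $\ell^t,\phi^t,\omega^t$ be the sums over $i$. A round cannot reduce $\phi_i$ by more than the number of bits it delivers, so $\omega^t$ is nondecreasing in $t$. Also,
\begin{equation}\label{eq:ends}
\phi^r=0,\quad \phi^0-\omega^0=3G,\quad \omega^r\le3\alpha\Lambda-3G .
\end{equation}

\emph{Step 1: Waste limits what a single neighbor can tell.} We claim that, for every $t$,
\begin{equation}\label{eq:free}
\sum_{i\ne j}I(A_j^t;\bX_i|A_i^t,\bY_i)\lesssim2\omega^t,
\end{equation}
where the sum is over the six ordered pairs. Drop the superscript $t$, fix $i\ne j$ and put $V=(A_i,\bX_i,\bY_i)$. By Lemma 1,
\begin{align*}
H(V)&\le H(\bY_i)+H(W_i|\bY_i)+\ell_i+\phi_i\\
&\lesssim D-\Lambda+\omega_i .
\end{align*}
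The forms $x_i,y_i,y_j$ are a basis. Therefore
\begin{align*}
D&\lesssim H(V,\bY_j)\\
&\le H(V)+H(W_j|V)+H(\bY_j|W_j)\\
&\lesssim D+\omega_i+H(W_j|V)-H(W_j).
\end{align*}
It follows that $H(A_j|V)\ge H(W_j|V)\gtrsim H(W_j)-\omega_i$, and so
\begin{align*}
I(A_j;\bX_i|A_i,\bY_i)&=H(A_j|A_i,\bY_i)-H(A_j|V)\\
&\lesssim H(A_j|A_i)-H(W_j)+\omega_i .
\end{align*}
Since the messages are independent,
\[
H(A_j|A_i)-H(W_j)=H(A_i,A_j|W_i,W_j)-H(A_i|W_i).
\]
Over the six pairs, these differences sum to $12(\gamma_2-\gamma_1)$, which is at most zero by Lemma 2. This proves (\ref{eq:free}).

\emph{Step 2: Waste limits the progress of a round.} For $\{i,j,k\}=\{1,2,3\}$, the symbol $M_{ji}^t$ is a function of $A_j^{t-1}$. Thus
\begin{align*}
\phi_i^{t-1}-\phi_i^t&=I(M_{ji}^t,M_{ki}^t;\bX_i|A_i^{t-1},\bY_i)\\
&\le I(A_j^{t-1};\bX_i|A_i^{t-1},\bY_i)+H(M_{ki}^t).
\end{align*}
Sum over the six pairs $(i,j)$ and apply (\ref{eq:free}):
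\[
2(\phi^{t-1}-\phi^t)\lesssim2\omega^{t-1}+\ell^t-\ell^{t-1}.
\]
By definition, $\ell^t-\ell^{t-1}=\omega^t-\omega^{t-1}+\phi^{t-1}-\phi^t$. Hence
\begin{equation}\label{eq:speed}
\phi^{t-1}-\phi^t\lesssim\omega^{t-1}+\omega^t .
\end{equation}

\emph{Step 3: Sum over the rounds.} Adding (\ref{eq:speed}) for $t=1,\dots,r$ and using the monotonicity of $\omega^t$ gives
\[
\phi^0\lesssim\omega^0+(2r-1)\omega^r .
\]
By (\ref{eq:ends}), $G\lesssim(2r-1)(\alpha\Lambda-G)$. Equivalently,
\[
D\lesssim\Big(2+\frac{2r-1}{2r}\,\alpha\Big)\Lambda .
\]
Divide by $3\Lambda$ and let $P\to\infty$.\hfill{Q.E.D.}

\medskip
We next show that, for large odd $K$, rounds beyond the second can gain very little. The bound of \cite{KMK} splits the users into two fully cooperating groups. We instead compare three overlapping groups with their common part.

\emph{Theorem 2}: Let $K\ge3$ be odd. For almost all $\Hb$, every $\alpha\ge0$ and every $r\le\infty$,
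\begin{equation}\label{eq:odd}
d_K(\alpha,r)\le\min\Big\{1,\ \frac12+\frac{K^2+3}{4K(K-1)}\,\alpha\Big\}.
\end{equation}
For $r\ge2$, the same expression with $K^2$ in place of $K^2+3$ is achievable. The two expressions differ by at most $3/(2K^2)$.

\emph{Proof}: Achievability is by the centralized scheme of \cite{KMK}, which we recall. Each user has an integer $s_i$ from a range of size proportional to $\sqrt P/\log P$. In round 1, transmitter 1 collects $s=(s_i)$. In round 2, it distributes the entries of $\lfloor(\log P)\Hb^{-1}s\rfloor$, which are the channel inputs. Receiver $i$ sees $s_i\log P$, a bounded rounding error and noise. With outer codes as above, this achieves $(\alpha,d)=(2-2/K,1)$. Time sharing with Proposition 3 gives the lower bound. The two bounds can differ only for $\alpha\le2-2/K$, where the difference is at most $3\alpha/(4K(K-1))\le3/(2K^2)$.

For the converse, write $K=2m+1$ and let $\Ec_T$ be the span of the forms $x_T,y_T$. Fix a set $S$ of size $m-1$ and distinct users $p_1,p_2,p_3\notin S$. Put $S_l=S\cup\{p_l\}$. The $2m$ forms $x_{S_l},y_{S_l}$ have a common null vector $e_l\in\mathbb R^K$, given by the signed maximal minors of their coefficient matrix.

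The vectors $e_1,e_2,e_3$ are independent for almost all $\Hb$. Their entries are polynomials in $\Hb$, so one example suffices. Take the permutation matrix that cycles $p_1,p_2,p_3$ and swaps $S$ with the remaining $m-1$ users. Then $e_1,e_2,e_3$ are, up to sign, distinct unit vectors.

Choose forms $f_1,f_2,f_3$ with $f_k(e_l)=\delta_{kl}$. Then $f_k\in\Ec_{S_l}$ for $k\ne l$. Moreover, $\Ec_S$ has dimension $K-3$ and vanishes on every $e_l$, so $\Ec_S$ and the $f_k$ span all forms.

Let $A_i$ denote the final knowledge of transmitter $i$, and put $U=(A_S,\bY_S)$. Note that $U$ determines $\bX_S$. Lemma 1 and Han's inequality give
\begin{align*}
2H(W|U)&\lesssim2H(\bar f_1,\bar f_2,\bar f_3|U)\le\sum_{k<k'}H(\bar f_k,\bar f_{k'}|U)\\
&\lesssim\sum_lH(\bX_{p_l},\bY_{p_l}|U)\\
&\lesssim\sum_l\big(H(A_{p_l}|A_S)+\epsilon_{p_l}\big).
\end{align*}
We have $H(W|U)\gtrsim H(W|A_S)-\sum_{i\in S}\epsilon_i$ and $H(A_{p_l}|A_S)=H(W|A_S)-H(W|A_{S_l})$. Consequently
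\[
\sum_lH(W|A_{S_l})\lesssim H(W|A_S)+2\sum_{i\in S}\epsilon_i+\sum_l\epsilon_{p_l}.
\]

Let $a_s$ be the average of $H(W|A_T)$ over sets $T$ of size $s$, and put $\rho=D/K$. Average the last inequality over $S,p_1,p_2,p_3$. Since $2(m-1)+3=K$, we get
\begin{equation}\label{eq:three}
3a_m\lesssim a_{m-1}+K(\Lambda-\rho).
\end{equation}
By definition, $a_s=(K-s)(\rho-s\gamma_s)$ for $s\ge1$, and $a_0=K\rho$. Lemma 2 therefore gives
\[
a_{m-1}\le(m+2)\big(\rho-(m-1)\gamma_m\big).
\]
Substituting into (\ref{eq:three}) and using Lemma 2 again,
\[
K(2\rho-\Lambda)\lesssim2(m^2+m+1)\gamma_m\le\frac{K^2+3}{2}\cdot\frac{\alpha\Lambda}{K-1}.
\]
No constant here depends on $r$, so (\ref{eq:odd}) follows.\hfill{Q.E.D.}

\medskip
For short conferences, the load needed to reach the broadcast channel can be found exactly for all $K$.

\emph{Theorem 3}: For every $K\ge2$ and almost all $\Hb$,
\[
\alpha_K(1)=K-1,\qquad \alpha_K(2)=2-\frac2K .
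\]

\emph{Proof}: The second value is achieved by the centralized scheme. For the first, each transmitter sends its $s_i$ to all the others, and each computes its own input as in that scheme.

For the converse, suppose $d_K(\alpha,r)=1$. Take codes along which $P\to\infty$ and $D/\Lambda\to K$. Every $\epsilon_i$ is then $o(\Lambda)$, and in this proof $\lesssim$ also absorbs such terms. Let $W_{-j}$ denote all messages other than $W_j$. For $i\ne j$, the forms $x_i$ and $(y_l)_{l\ne j}$ are a basis. By Lemma 1,
\begin{equation}\label{eq:dep}
H(W_j|W_{-j},\bX_i)\lesssim0 .
\end{equation}
If $r=1$, then $\bX_i$ is a function of $W_{-j}$ and $M_{ji}^1$. So $H(M_{ji}^1)\gtrsim\Lambda$ on every link, and $\alpha\ge K-1$.

Let $r=2$. If $K=2m$ and $|S|=m$, then $(x_S,y_S)$ is a basis, so $H(A_S|W_S)\gtrsim m\Lambda$. Lemma 2 gives $\alpha\ge2-2/K$, as in \cite{KMK}.

Now let $K=2m+1$. Let $F_j$ be the collection of first-round symbols sent by $j$, and let $\theta\Lambda$ be the average of $H(W_j|F_j)$ over $j$. The pair $(W_{-j},F_j)$ determines all first-round symbols, and hence all second-round symbols not sent by $j$. So $\bX_i$ is a function of $(W_{-j},F_j,M_{ji}^2)$, and (\ref{eq:dep}) gives $H(M_{ji}^2)\gtrsim H(W_j|F_j)$. Also $H(F_j)=H(W_j)-H(W_j|F_j)$. Counting both rounds,
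\begin{equation}\label{eq:r2a}
\alpha\ge1+(K-2)\theta-o(1).
\end{equation}

Next take $|S|=m$ and $j\notin S$. Let $F_{jS}$ be the part of $F_j$ addressed to $S$. It is a function of $W_j$ and also of $A_S$. Since $(x_S,y_S,y_j)$ is a basis,
\[
D\lesssim H(A_S,W_j)\le H(A_S)+H(W_j)-H(F_{jS}).
\]
Thus $H(A_S|W_S)\gtrsim m\Lambda+H(F_{jS})$. For fixed $j$, Han's inequality shows that $H(F_{jS})$ is on average at least $H(F_j)/2$. Averaging over $j$ and $S$ and applying Lemma 2, we obtain
\begin{equation}\label{eq:r2b}
(m+1)\alpha\ge K-\theta-o(1).
\end{equation}
Add $K-2$ times (\ref{eq:r2b}) to (\ref{eq:r2a}). Since $1+(K-2)(m+1)=mK$, the result in the limit is $mK\alpha\ge(K-1)^2$. That is, $\alpha\ge2-2/K$.\hfill{Q.E.D.}

\medskip
\emph{Remarks}:

1) Theorem 1 reduces to the known extremes. At $\alpha=0$ it gives the $3/2$ total DoF of \cite{CJ,Mot}, and Scheme A with $r=0$ is a form of their alignment. As $r\to\infty$ it gives Proposition 1. The recursion in Scheme B is the cooperation alignment idea of \cite{NMC}, restarted periodically and run in both directions. The monomial modulation is that of \cite{Mot}.

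2) Theorem 1 gives the exact number of rounds needed to match an unlimited conference. It is
\[
\Big\lceil\frac{\alpha}{1-\alpha}\Big\rceil\ \text{ for }0<\alpha<1,\qquad
\Big\lceil\frac{\alpha}{2(\alpha-1)}\Big\rceil\ \text{ for }\alpha>1 .
\]
At $\alpha=1$ we have $d_3(1,r)=1-1/(6r)$, so no finite number suffices. The unbounded interaction used in \cite{NMC} is therefore unavoidable at this load. The single-round optimality of \cite{Wil} fails for the three-user IC already at the level of DoF.

3) For $r=1$, Scheme A is plain message splitting, in the spirit of \cite{CC}. Each user keeps one third of its message and gives one third to each neighbor. This achieves $9/4$ total DoF, whereas giving each whole message to the next transmitter yields only 2 \cite{AEV}. For $r=1$, the second term of (\ref{eq:main}) also follows from a cut argument of the kind used in \cite{AEV,STS}. Zero forcing and alignment were combined for three transmitters with split messages in the caching model of \cite{MN}.

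4) For odd $K\ge5$, Theorem 2 leaves a gap, and we do not claim that either of its bounds is tight. Our results do not cover overheard conferencing signals, conferencing receivers or the exceptional null set of channel matrices.

\section{Numerical Examples}
Table I evaluates Theorem 1. Its second column is time sharing between interference alignment and the centralized scheme. Table II bounds $K\alpha_K(\infty)$, the total load needed for the broadcast DoF when $K$ is odd.

\begin{table}[ht]
\caption{DoF per user for three users}
\centering
\begin{tabular}{c|c|ccccc}
$\alpha$ & Central & $r=1$ & $r=2$ & $r=3$ & $r=5$ & $r=\infty$\\ \hline
0.50 & 0.688 & 0.750 & 0.750 & 0.750 & 0.750 & 0.750\\
0.75 & 0.781 & 0.792 & 0.854 & 0.875 & 0.875 & 0.875\\
1.00 & 0.875 & 0.833 & 0.917 & 0.944 & 0.967 & 1\\
1.25 & 0.969 & 0.875 & 0.979 & 1 & 1 & 1\\
1.50 & 1 & 0.917 & 1 & 1 & 1 & 1
\end{tabular}
\end{table}

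\begin{table}[ht]
\caption{Total load needed for full DoF}
\centering
\begin{tabular}{c|cc|c}
$K$ & Lower bound \cite{KMK} & Theorem 2 & Centralized\\ \hline
3 & 3 & 3 & 4\\
5 & 6.67 & 7.14 & 8\\
7 & 10.50 & 11.31 & 12\\
21 & 38.18 & 39.73 & 40\\
101 & 198.04 & 199.94 & 200
\end{tabular}
\end{table}

\emph{Remarks}:

1) For three users, one round is optimal when $\alpha\le1/2$ or $\alpha\ge2$, and strictly suboptimal in between. With two rounds, the centralized scheme is optimal at full DoF. Time sharing it with interference alignment is nevertheless strictly suboptimal for every $0<\alpha<4/3$.

2) For odd $K$, the bound of \cite{KMK} left room for interaction to save almost two units of total load over centralized processing. By Theorem 2, the saving is less than $6/K$. By Theorem 3, any saving at all requires at least three rounds.

\begin{thebibliography}{99}
\bibitem{CC} Y. Cao and B. Chen, ``An achievable rate region for interference channels with conferencing,'' in \emph{Proc. IEEE ISIT}, 2007.
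\bibitem{Wil} F. M. J. Willems, ``The discrete memoryless multiple access channel with partially cooperating encoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{PV} V. M. Prabhakaran and P. Viswanath, ``Interference channels with source cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{WT} I.-H. Wang and D. N. C. Tse, ``Interference mitigation through limited transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Mot} A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{NMC} V. Ntranos, M. A. Maddah-Ali and G. Caire, ``Cooperation alignment for distributed interference management,'' arXiv:1510.01367, 2015.
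\bibitem{KMK} B. Kananian, M. A. Maddah-Ali and B. H. Khalaj, ``$K$-user interference channel with backhaul cooperation: DoF vs.\ backhaul load trade-off,'' arXiv:1807.08646, 2018.
\bibitem{WTS} M. Wigger, R. Timo and S. Shamai, ``Conferencing in Wyner's asymmetric interference network: Effect of number of rounds,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{MI} N. Ma and P. Ishwar, ``Some results on distributed source coding for interactive function computation,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{KM} D. Y. Kleinbock and G. A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol. 148, 1998.
\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol. 36, 1978.
\bibitem{BT} G. Bresler and D. N. C. Tse, ``The two-user Gaussian interference channel: A deterministic view,'' \emph{European Trans. Telecommun.}, vol. 19, 2008.
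\bibitem{HW} A. P. Hekstra and F. M. J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{AEV} V. S. Annapureddy, A. El Gamal and V. V. Veeravalli, ``Degrees of freedom of interference channels with CoMP transmission and reception,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{STS} A. Sengupta, R. Tandon and O. Simeone, ``Cache aided wireless networks: Tradeoffs between storage and latency,'' in \emph{Proc. CISS}, 2016.
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Cache-aided interference channels,'' arXiv:1510.06121, 2015.
\end{thebibliography}

\end{document}
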